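# Compressing the Maximum State-wise Cost: An Iterated-Logarithm Law for the Memory of Safe Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise safe reinforcement learning controls the largest cost $\mathcal D$ of an episode by storing its running value. This paper determines how much of that value has to be stored. The setting is a finite-horizon Markov decision process with finitely many states and actions and one nonnegative cost. Given any history-dependent policy $\pi$, we seek a controller with $K$ memory states, drawn at random before the episode, that has the same state–action probabilities as $\pi$ and satisfies
$$\Pr[\mathcal D>w]\le \alpha\,\Pr\nolimits_\pi[\mathcal D>w]+\delta\qquad\text{for every threshold } w .$$
For every integer $r\ge1$ and every fixed $\alpha\in(r,r+1)$, the worst-case number of memory states is $\Theta(\log^{(r)}(1/\delta))$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. The upper bound does not depend on the horizon, the size of the model or the costs. The construction uses the transition model and is not a learning algorithm.

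**Keywords:** State-wise Constraint, Running Maximum, State Augmentation, Finite-Memory Controller, Safe Reinforcement Learning

## 1 Introduction

Safe reinforcement learning (RL) treats safety as a constraint that reward cannot offset. A state-wise constraint applies to every step, so it is a condition on the largest cost of the episode. State-wise constrained policy optimization (SCPO; Zhao et al., 2023) limits the mean of this maximum. Its successor ASCPO (Zhao et al., 2024) adds a variance term, with the aim of controlling the whole distribution.

Both methods append the running maximum to the state. Their policies therefore carry a real-valued memory. Methods based on Hamilton–Jacobi (HJ) reachability carry none (Fisac et al., 2019; Yu et al., 2022). Zhao et al. (2024) compare the two designs by the error bounds that each supports. The comparison raises a more basic question: how much must a policy remember to control the distribution of its maximum cost without giving up reward?

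We answer this question for finite models with one cost function. The compressed policy must reproduce the state–action probabilities of a reference policy exactly. Each violation probability may grow by a factor $\alpha$, plus an additive $\delta$. Randomization before the episode is free. The required memory then drops by one logarithm each time $\alpha$ passes an integer:

| Factor | Memory states necessary and sufficient as $\delta\to0$ |
|---|---|
| $1<\alpha<2$ | $\Theta(\log(1/\delta))$ |
| $2<\alpha<3$ | $\Theta(\log\log(1/\delta))$ |
| $r<\alpha<r+1$ | $\Theta(\log^{(r)}(1/\delta))$ |

The integers count hand-overs. Two rollouts at the same state can exchange their stored maxima, and the behavior attached to them, without changing any state–action probability. An exchange exposes one more rollout to a high cost. In return, it can move a rare stored value to a rarely drawn controller, so that the other controllers need not represent that value.

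The contributions are as follows.

- **Compression.** For every $r$, a factor arbitrarily close to $r$ is achievable with $O(\log^{(r)}(1/\delta))$ memory states (Theorem 1).
- **A matching lower bound.** Every factor below $r+1$ requires $\Omega(\log^{(r)}(1/\delta))$ states. This holds even if only one return and the mean of the maximum are compared (Theorems 2 and 3).

## 2 Related Work

**Remembering the maximum.** Besides SCPO and ASCPO, the running maximum is used as a state variable by Chapman et al. (2021) for conditional value-at-risk and by Veviurko et al. (2024) for max-reward RL. For one fixed threshold, one bit suffices (see Schmid et al., 2026). The mean and the higher moments involve all thresholds at once. Poiani et al. (2026) prove a constant-factor gap between Markov and history-dependent policies for a related best-of-$k$ objective. These works identify sufficient statistics. To our knowledge, no published result gives the number of memory states needed to approximate the law of the maximum.

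**Matching state–action probabilities.** Derman and Strauch (1966) showed that a Markov policy can match the one-time marginals of any policy. Applying their theorem to a quantized maximum gives $O(\log(1/\delta))$ memory states, which is our base case. Brunick and Shreve (2013) match the running maximum of a diffusion by keeping it in the state. Feinberg and Rothblum (2012) split a policy into an ordered mixture of simpler ones. Proposition 1 uses such a splitting, with an estimate in the style of the filling scheme of Chacon and Ornstein (1960).

**Iterated logarithms.** Trade-offs in which each extra round removes a logarithm are known in communication complexity (Sağlam and Tardos, 2013). Our recursion has a similar shape, but uses none of those results.

## 3 Problem Formulation

### 3.1 Maximum State-wise Cost

A Markov decision process (MDP) has finitely many states and actions, an initial law $\mu$, transitions $P$, a reward $R(s,a)$ and a cost $C(s,a)\in[0,C_{\max}]$. The horizon is finite and time is part of the state. Formally, we assume only that the transition graph is acyclic. The laws $\mu$ and $P(\cdot|s,a)$ may have mass below one, and the missing mass ends the episode. A cost $C(s,a,s')$ is covered by inserting a one-action state into each transition.

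A policy $\pi$ may use the whole history and private randomness. Its *occupancy* $d_\pi(s,a)$ is the probability that it plays $a$ at $s$. We write
$$\mathcal J(\pi)=\sum_{s,a}d_\pi(s,a)R(s,a),\qquad \mathcal D=\max_t C(s_t,a_t),\qquad \mathcal E(\pi)=\mathbb E_\pi\mathcal D,$$
with $\mathcal D=0$ for an empty episode.

### 3.2 Finite-Memory Controllers

**Definition 1.** A *controller* has finitely many *nodes*, each lying over one state. It starts at a random node over $s_0$. At node $v$ it draws an action $a$ from a law depending only on $v$. After observing $s'$, it draws a node over $s'$ from a law depending only on $(v,a,s')$. It has *$K$ memory states* if at most $K$ nodes lie over each state. A *mixture* draws one of finitely many controllers before the episode.

### 3.3 Compression Problem

**Definition 2.** For $\alpha>1$ and $\delta\in(0,1)$, let $K(\alpha,\delta)$ be the least $K$ with the following property. For every MDP and every policy $\pi$, some mixture $\sigma$ of controllers with $K$ memory states satisfies
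$$d_\sigma=d_\pi,\qquad \Pr\nolimits_\sigma[\mathcal D>w]\le\alpha\Pr\nolimits_\pi[\mathcal D>w]+\delta\quad\text{for all }w\ge0. \tag{1}$$

**Remark 1.** Condition (1) preserves the return for every reward function. For every nondecreasing $\phi\ge0$, integration gives
$$\mathbb E_\sigma\phi(\mathcal D)\le\alpha\,\mathbb E_\pi\phi(\mathcal D)+\delta\,\phi(C_{\max}).$$
In particular,
$$\mathcal J(\sigma)\ge\mathcal J(\pi),\qquad \mathcal E(\sigma)\le\alpha\,\mathcal E(\pi)+\delta C_{\max}, \tag{2}$$
which is the comparison relevant to SCPO.

We put $\log x=\max\{1,\ln x\}$ and let $\log^{(r)}$ be its $r$-fold iterate. The least $r\ge1$ with $\log^{(r)}x=1$ is denoted by $\log^*x$.

## 4 Compressing the Running Maximum

The upper bound is an induction. Each step adds one to the factor and replaces $\ln(1/\delta)$ by its logarithm. We first collect the tools for one step.

### 4.1 Operations on Controllers

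An *entry* into a set of nodes is a move into it from outside, or a start inside it.

**Tagging.** Suppose a policy attaches to each step a finite-valued tag $v_t$ that determines $s_t$. The tag may depend on the past, on $a_t$ and on private randomness. Take the tags as nodes. Use the conditional laws of $v_0$ given $s_0$, of $a_t$ given $v_t$, and of $v_{t+1}$ given $(v_t,a_t,s_{t+1})$. By induction in a topological order, this controller gives each pair $(v,a)$ and each transition $(v,a,v')$ its original probability. It therefore preserves the occupancy and all expected entry counts. This is the Derman–Strauch construction.

**Merging.** Partition the nodes of a controller into cells, each lying over one state. The *quotient MDP* has the cells as states and their members as actions. Choosing a member $v$ runs the controller for one step from $v$ and moves to the cell of the next node. The original controller is a history-dependent policy of the quotient.

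Conversely, a controller of the quotient yields a controller of the original MDP with the same nodes. It draws a member and simulates one step from it. This fits Definition 1 because the next state depends on the member only through the action. If a mixture matches the original controller's occupancy in the quotient, it preserves the original occupancy. It also preserves the expected number of entries into every union of cells.

The next proposition removes a piece of memory that is rarely used. It is proved in Appendix A.1.

**Proposition 1.** *Let $f$ be a deterministic Markov rule. Suppose $\pi$ plays some action different from $f$ with probability $x$. Then there are Markov policies $\sigma_u$, $u\in(0,1]$, only finitely many of them distinct, such that $\int_0^1d_{\sigma_u}\,du=d_\pi$ and $\sigma_u$ deviates from $f$ with probability at most $x/u$.*

### 4.2 The Inductive Statement

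Let $U$ be a set of states such that every state outside $U$ has a single action, of cost zero. A *run* is a maximal sequence of consecutive steps in $U$. For a policy $\pi$, let $\nu$ be the expected number of runs. Let $\nu(w)$ be the expected number of runs that contain a cost above $w$. The probability of reaching $U$ is the same for all policies and is at most $\nu$.

**Definition 3.** Property $T(\alpha,K,\ell)$ holds if for every MDP, every such $U$ and every $\pi$ there is a mixture $\sigma$ such that:

- its controllers have at most $K$ nodes over each state of $U$, and at most one over each other state;
- $d_\sigma=d_\pi$;
- $\Pr_\sigma[\mathcal D>w]\le\alpha\,(\nu(w)+e^{-\ell}\nu)$ for all $w\ge0$.

Fix integers $q\ge2$ and $\ell\ge2q$, and put $\rho=e^{-1/q}$. For $1\le j\le q\ell$, let
$$w_j=\min\{w\ge0:\nu(w)\le\nu\rho^j\}.$$
The *level* of an action is the number of $j$ for which its cost exceeds $w_j$. Let $F_j$ be the event that an action of level at least $j$ is played, and let $F_0$ be the event that $U$ is reached.

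Given $w$, take the largest $j\in\{0,\dots,q\ell\}$ with $\nu(w)\le\nu\rho^j$. Then
$$\{\mathcal D>w\}\subseteq F_j,\qquad \nu\rho^j\le e^{1/q}\big(\nu(w)+e^{-\ell}\nu\big). \tag{3}$$
Since $\Pr[F_0]\le\nu$, it suffices to bound $\Pr[F_j]$ by a multiple of $\nu\rho^j$ for $j\ge1$.

Tag each step of $\pi$ by its state and its *label*. The label is the highest level played so far in the current run, including the current action. It is $0$ outside $U$. Call the resulting controller the *base controller*. It has three properties:

- each action has level at most the current label;
- the label decreases only by dropping to $0$;
- the expected number of entries into the labels $\ge j$ is at most $\nu\rho^j$.

With (3), this proves the base case.

**Proposition 2.** *Property $T(e^{1/q},\,q\ell+1,\,\ell)$ holds.*

### 4.3 Exchanging Labels

Set
$$\eta=e^{-q}\ell^{-3},\qquad n=2+\lceil 4(\ln\ell)/q\rceil,\qquad \ell'=3q+\lceil4\ln\ell\rceil .$$
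Note that $\ell'\ge qn$.

Draw an offset $o$ uniformly from $\{0,\dots,q^2-1\}$. It stays fixed until the end of the proof of Proposition 5. *Band* $i\ge1$ consists of the labels $j\ge1$ with $(i-1)q^2<j+o\le iq^2$. Label $0$ forms band $0$. There are $I\le\ell/q+2\le\ell$ positive bands.

For all integers $i$, put $p_i=\nu\rho^{(i-1)q^2+1-o}$, so that $p_{i+1}=e^{-q}p_i$. For $i\ge1$, the base controller enters the bands $\ge i$ at most $p_i$ times in expectation.

Before the episode, *mark* each positive band independently with probability $\eta$, and call the marking $\omega$. Then run the base controller with one change. At each state $s$, after the label is drawn and before the action is drawn, perform rounds $i=I,\dots,1$. In round $i$ the rollout is:

- a *donor* if its label is in band $i$ and band $i$ is unmarked;
- a *receiver* if its label is in a band below $i$ and band $i$ is marked.

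Let $D$ and $A$ be the probabilities of being at $s$ as a donor and as a receiver at the start of this round. Both are averaged over $\omega$. If $D=0$, nothing happens. Otherwise:

- a donor switches with probability $\min\{1,A/D\}$, to a label drawn from the receivers' label distribution at $s$;
- a receiver switches with probability $\min\{1,D/A\}$, read as $1$ if $A=0$, to a label drawn from the donors' label distribution at $s$.

These quantities are defined recursively, in a topological order of the states. For each $\omega$, the result is a policy. Let $Z_i$ be the set of states where $D>A$ in round $i$.

**Proposition 3.** *Averaged over $\omega$, each pair of a state and a label has the same probability as under the base controller. In particular, the occupancy is $d_\pi$. For each band $i\ge1$, with probabilities averaged over $\omega$:*

1. *The expected number of donor switches in rounds $\ge i$ is at most $2p_i$. The expected number of entries into band $i$, including those made by switches, is at most $3p_i$.*
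2. *For $j$ in band $i$, the expected number of receiver switches in round $i$ to a label $\ge j$ is at most $\nu\rho^j+2p_{i+1}$.*
3. *The set $Z_i$ is visited with probability at most $6p_i/\eta$. When band $i$ is unmarked, actions are taken with a label in band $i$ only at states of $Z_i$.*
4. *The probability that the label reaches a band $\ge i$ and at least two bands $\ge i$ are marked is at most $3\ell^2\eta\,p_i$.*

The proof is in Appendix A.2.

### 4.4 Assembling a Small Controller

Fix $\omega$. Partition the positive bands into intervals, called *groups*, of three kinds.

- The highest marked band, if there is one, is the *kept* group.
- If there is a second-highest marked band, then it and each positive band below it form separate *discarded* groups.
- The remaining bands are unmarked. Cut them after each multiple of $n$ and at the kept band. The pieces are the *ordinary* groups.

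Number the groups $1,2,\dots$ in increasing order, and put label $0$ in group $0$. Let $\tau(s)=\max\{i:s\in Z_i\}$, with $\tau(s)=0$ if there is no such $i$.

Group $0$ and the kept group are *allowed* at every state. Discarded groups are allowed nowhere. An ordinary group is allowed at $s$ if it contains a band in $(\tau(s)-n,\tau(s)]$. At most three ordinary groups are allowed at any state.

Consider the labels with which actions are taken, conditionally on $\omega$. Let $b_g$ be the expected number of entries into group $g$. Let $b_g(j)$ be the expected number of entries into the labels $\ge j$ of group $g$. Let $x_g$ be the probability of ever acting with a label of group $g$ at a state where $g$ is not allowed.

**Proposition 4.** *Assume $T(\alpha,K,\ell')$. Then the occupancy given $\omega$ is matched by a mixture of controllers with at most $3K+q^2+1$ nodes over each state of $U$ and at most one over each other state. For every label $j\ge1$, lying in group $m$, this mixture satisfies*
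$$\Pr[F_j]\le\Gamma_j+2\sum_{g>m}b_g+7\ell\sum_{g\ge m}x_g+\ell e^{-3\ell}\nu, \tag{4}$$
*where*
$$\Gamma_j=\begin{cases}\alpha\,\big(b_m(j)+e^{-\ell'}b_m\big)&\text{if $m$ is ordinary,}\\ b_m(j)&\text{if $m$ is kept,}\\ 0&\text{if $m$ is discarded.}\end{cases}$$

The proof is in Appendix A.3.

### 4.5 The Compression Theorem

**Proposition 5.** *For $\alpha\ge1$, property $T(\alpha,K,\ell')$ implies $T\big((\alpha+1)e^{60/q},\,3K+q^2+1,\,\ell\big)$.*

*Proof.* Mix the controllers of Proposition 4 over $\omega$ and $o$. The occupancy is $d_\pi$. Fix a label $j$ in band $i$. We average (4) over $\omega$, using $\sum_{k\ge i}p_k\le p_i/(1-e^{-2})$ throughout.

*Entries.* Every group above $m$ consists of bands above $i$. If $m$ is ordinary, it consists of bands above $i-n$. Proposition 3(1) therefore gives
$$\mathbb E\sum_{g>m}b_g\le4p_{i+1},\qquad e^{-\ell'}\,\mathbb E[b_m;\ m\text{ ordinary}]\le4e^{-qn}p_{i-n+1}=4p_{i+1}.$$

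*The main term.* Each entry counted by $b_m(j)$ involves at least one of four events:

| Event | Bound on the expected number |
|---|---|
| the base controller starts at or rises to a label $\ge j$ from below $j$ | $\nu\rho^j$ |
| a donor switches in a round above $i$ | $2p_{i+1}$ |
| the label enters a band above $i$ | $4p_{i+1}$ |
| a receiver switches in round $i$ to a label $\ge j$ | $\nu\rho^j+2p_{i+1}$ |

The last event requires band $i$ to be marked. It cannot occur when $m$ is ordinary, so it is never multiplied by $\alpha$. Hence
$$\mathbb E\,\Gamma_j\le\alpha(\nu\rho^j+10p_{i+1})+\nu\rho^j+2p_{i+1}.$$

*Groups that are not allowed.* If band $k$ is discarded, then two bands $\ge k$ are marked. Now let an ordinary group have top band $k$, and suppose it is used at a state $s$ where it is not allowed. By Proposition 3(3), it contains a band $\le\tau(s)$. It misses $(\tau(s)-n,\tau(s)]$, so $\tau(s)\ge k+n$. The groups $g\ge m$ have distinct top bands $k\ge i$. Parts (3) and (4) of Proposition 3 give
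$$\mathbb E\sum_{g\ge m}x_g\le\sum_{k\ge i}\Big(3\ell^2\eta\,p_k+\sum_{k'\ge k+n}\frac{6p_{k'}}\eta\Big)\le4\ell^2\eta\,p_i+\frac{9p_{i+n}}\eta\le\frac{13p_{i+1}}\ell .$$
The last step uses $\eta=e^{-q}\ell^{-3}$ and $e^{-q(n-2)}\le\ell^{-4}$.

*Summation.* We have $p_{i+1}\ge\nu e^{-\ell-q}\ge\ell e^{-3\ell}\nu$. Thus (4) yields
$$\Pr[F_j\mid o]\le(\alpha+1)\nu\rho^j+(10\alpha+102)p_{i+1}\le(\alpha+1)(\nu\rho^j+56p_{i+1}).$$
As $o$ varies, $p_{i+1}=\nu\rho^{j+d}$ with $d$ uniform on $\{1,\dots,q^2\}$. Since $\sum_{d\ge1}\rho^d\le q$, the mean of $p_{i+1}$ is at most $\nu\rho^j/q$. Therefore $\Pr[F_j]\le(\alpha+1)e^{56/q}\nu\rho^j$, and (3) completes the proof. ∎

**Theorem 1 (Compression).** *Let $r\ge1$ and $q\ge60r$ be integers, and let $\delta\in(0,1)$. Then*
$$K\big(re^{60r/q},\delta\big)\le6\cdot3^r\,q\,\big(q+\log^{(r)}(1/\delta)\big).$$

*Proof.* Put $\ell_1=2q+\lceil\ln(1/\delta)\rceil$ and $\ell_{k+1}=3q+\lceil4\ln\ell_k\rceil$. For $y\ge1$,
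$$3q+1+4\ln\big(16(q+y)\big)\le16(q+\log y).$$
By induction, $\ell_k\le16(q+\log^{(k)}(1/\delta))$.

Apply Proposition 2 at $\ell_r$, and then Proposition 5 at $\ell_{r-1},\dots,\ell_1$. This gives $T(\alpha,K,\ell_1)$ with
$$\alpha=re^{60r/q},\qquad K\le3^{r-1}(q\ell_r+q^2+1),$$
and this $K$ is within the stated bound. Take $U$ to be the whole state space. Then $\nu\le1$ and $\nu(w)=\Pr_\pi[\mathcal D>w]$. Since $\alpha e^{-\ell_1}\le\delta$, condition (1) holds. ∎

## 5 A Matching Lower Bound

In the hard instance, a good policy incurs the same cost $r+1$ times and is rewarded each time. A small controller can rarely repeat a cost.

Fix integers $r,K\ge1$ and $\lambda\ge2$, and define
$$n_0=1,\qquad n_{h+1}=(r+1)^2K\,n_h\,\lambda^{n_h+1},\qquad L=n_r .$$
For $0\le h\le r$, partition $\{1,\dots,L\}$ into consecutive intervals of length $n_h$. These partitions are nested, and the intervals of length $n_h$ are the states at time $h$.

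The episode starts at $\{j\}$ with probability $\lambda^{-j}$ and is empty with the remaining probability. At a state $s$, the agent either passes, with zero cost and reward, or plays some $j\in s$, with cost and reward both equal to $\lambda^j$. In either case it moves to the interval containing $s$. The episode ends after time $r$.

Let $\pi$ play its starting index at every step. Then $\mathcal J(\pi)=(r+1)L$ and $\mathcal E(\pi)=L$.

**Proposition 6.** *In this MDP, every mixture $\sigma$ of controllers with $K$ memory states satisfies*
$$\mathcal J(\sigma)\le\frac\lambda{\lambda-1}\,\mathcal E(\sigma)+\frac L\lambda .$$

*Proof.* By linearity, it suffices to consider one controller. Distinct powers of $\lambda$ sum to at most $\lambda/(\lambda-1)$ times the largest of them. Hence
$$\mathcal J(\sigma)\le\frac\lambda{\lambda-1}\,\mathcal E(\sigma)+\sum_{h<h'}\sum_j\lambda^j\Pr[a_h=a_{h'}=j].$$
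Playing $j$ at time $h$ requires a starting index of at least $j-n_h+1$. So $\lambda^j\Pr[a_h=j]\le\lambda^{n_h}$.

Given the node $v$ at time $h'$, the action $a_{h'}$ is independent of the past. At most $KL/n_{h'}$ nodes lie over the states of time $h'$. For $h<h'$, therefore,
$$\sum_j\lambda^j\Pr[a_h=a_{h'}=j]\le\sum_v\sum_j\sigma(j|v)\,\lambda^j\Pr[a_h=j]\le\frac{KL\lambda^{n_h}}{n_{h+1}}\le\frac L{(r+1)^2\lambda}.$$
There are fewer than $(r+1)^2$ pairs $h<h'$. ∎

**Theorem 2 (Memory Lower Bound).** *In this MDP, suppose that $\delta\le\lambda^{-L-1}$ and that a mixture of controllers with $K$ memory states satisfies (2). Then $\alpha\ge r+1-(r+3)/\lambda$.*

*Proof.* Proposition 6 and the bound $\mathcal J(\sigma)\ge(r+1)L$ give $\mathcal E(\sigma)\ge(r+1-(r+2)/\lambda)L$. Since $C_{\max}=\lambda^L$, condition (2) gives $\mathcal E(\sigma)\le(\alpha+1/\lambda)L$. ∎

**Theorem 3 (Iterated-Logarithm Law).** *For every integer $r\ge1$ and every fixed $\alpha\in(r,r+1)$,*
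$$K(\alpha,\delta)=\Theta\big(\log^{(r)}(1/\delta)\big)\qquad\text{as }\delta\to0,$$
*with constants depending only on $\alpha$. The same holds if requirement (1) is weakened to (2).*

*Proof.* For the upper bound, choose $q$ in Theorem 1 so that $re^{60r/q}\le\alpha$.

For the lower bound, choose $\lambda$ so that $(r+3)/\lambda<r+1-\alpha$. If $K$ memory states always suffice for (2), then Theorem 2 forces $\ln(1/\delta)<(n_r+1)\ln\lambda$. We have $n_1=O(K)$. For $h\ge1$ we have $K\le n_h$, and so $\ln n_{h+1}=O(n_h)$. Taking $r-1$ further logarithms gives $\log^{(r)}(1/\delta)=O(K)$. ∎

**Corollary 1.** *With $O(\log^*(1/\delta))$ bits of memory, (1) is achievable with $\alpha=\log^*(1/\delta)+2$. No fixed number of bits achieves a fixed factor for all MDPs and all $\delta$.*

*Proof.* Take $r=\log^*(1/\delta)$ and $q=60r^2$ in Theorem 1. The factor is $re^{1/r}\le r+2$, and the number of memory states is $2^{O(r)}$. The second statement follows from Theorem 3. ∎

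## 6 Conclusion

For finite models with one cost, the running maximum used in state-wise safe RL can be compressed to very few states, with no loss of reward and a constant-factor loss in the tail above $\delta$. It cannot be compressed to a number of states that is independent of $\delta$. Theorem 3 gives the exact order at every non-integer factor above one.

Three questions remain open here: the order at integer factors, the memory needed without a random draw before the episode, and how to learn the compressed controllers from samples.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

Let $z(s,a)$ be the part of $d_\pi(s,a)$ collected from the first deviation onward, including that step. Write $z(s)=\sum_az(s,a)$, and define $d_\pi(s)$ likewise. The remainder $d_\pi-z$ is supported on the actions of $f$.

The policy $\sigma_u$ draws its action from $z(s,\cdot)/z(s)$ if $u<\theta(s)$, and plays $f(s)$ otherwise. We choose the thresholds $\theta$ in topological order. Let $m_u(s)$ be the probability that $\sigma_u$ reaches $s$, which depends only on earlier thresholds. Inductively,
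$$\int_0^1m_u(s)\,du=d_\pi(s)\ge z(s).$$
Let $\theta(s)$ be the least $\theta\ge0$ with $\int_0^\theta m_u(s)\,du=z(s)$. Then the averaged occupancy equals $d_\pi$ at $s$, and the induction continues.

Fix $u$ and let $Z=\{s:\theta(s)>u\}$. Let $\varphi(s)$ be the probability that $f$, started at $s$, visits $Z$. The policy $\sigma_u$ deviates from $f$ with probability at most $\mu\cdot\varphi$. Put
$$\Delta(s,a)=\varphi(s)-\sum_{s'}P(s'|s,a)\varphi(s').$$
Then $\Delta\ge0$ at states of $Z$, and $\Delta(s,f(s))=0$ at all other states. By telescoping, $\sum d\,\Delta=\mu\cdot\varphi$ for the occupancy $d$ of any policy.

Let $y=\int_0^ud_{\sigma_v}\,dv$. At states of $Z$ we have $y\le z$. At other states, $y-z$ is supported on the action of $f$. Consequently,
$$u\,(\mu\cdot\varphi)=\sum y\,\Delta\le\sum z\,\Delta\le x .$$
The last inequality holds because $\sum z\,\Delta$ telescopes to the expectation of $\varphi$ at the state of first deviation, counted as zero when there is no deviation. ∎

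### A.2 Proof of Proposition 3

In each round, a mass $\min\{A,D\}$ of donors and an equal mass of receivers take each other's label distributions. The probabilities of state–label pairs are therefore unchanged. So are the probabilities of the base controller's transitions.

*Parts 1 and 2.* Let $h_i$ be the expected number of donor switches in round $i$. It equals the expected number of receiver switches in that round. Put $H_i=\sum_{k\ge i}h_k$.

A donor switch in round $i$ leaves band $i$. When band $i$ is unmarked, the label can enter it only by a move of the base controller or by a donor switch in a higher round. Thus $h_i\le p_i+H_{i+1}$, that is,
$$H_i\le p_i+2H_{i+1}.$$
Since $4p_{i+1}\le p_i$, downward induction gives $H_i\le2p_i$. The expected number of entries into band $i$ is at most $p_i+h_i+H_{i+1}\le3p_i$.

In round $i$, receiver switches to labels $\ge j$ and donor switches from such labels have the same expected number. Applying the preceding count to the labels $\ge j$ of band $i$ bounds this number by $\nu\rho^j+H_{i+1}$.

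*An independence structure.* Let $B$ be the event that the label is ever in a band $\ge i$, even between rounds. The first such label comes from the base controller or from a receiver switch in a round $\ge i$. Hence
$$\Pr[B]\le p_i+H_i\le3p_i .$$

Give each state and round an independent coin with the receiver's switching probability, taken to be zero if $D=0$. Define a *reference path* by omitting the rounds $\ge i$ and stopping when a band $\ge i$ is reached. The switching probabilities and label distributions do not depend on $\omega$. So the reference path and the coins are jointly independent of the marks of the bands $\ge i$. The true path agrees with the reference path until $B$ occurs.

Let $G$ be the event that the reference path reaches a band $\ge i$. For $k\ge i$, let $G_k$ be the event that it visits a state whose coin for round $k$ succeeds. Then
$$B=G\ \cup\ \bigcup_{k\ge i}\big(G_k\cap\{k\text{ is marked}\}\big). \tag{5}$$

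*Part 3.* On $Z_i$, the coin for round $i$ always succeeds. A visit to $Z_i$ therefore implies $B$ or $G_i$. By (5), $\eta\Pr[G_i]\le\Pr[B]$. The probability of a visit is thus at most $(1+1/\eta)\Pr[B]\le6p_i/\eta$.

Outside $Z_i$, every donor of round $i$ switches almost surely, and lower rounds cannot produce a label in band $i$. This proves the second assertion.

*Part 4.* Fix $i\le k_1<k_2$. For $t=1,2$, let $B_t\subseteq B$ be the union (5) with the term $k_t$ omitted. Then $B=B_1\cup B_2$, and $B_t$ is independent of the mark of $k_t$. Hence
$$\Pr[B,\ k_1\text{ and }k_2\text{ are marked}]\le2\eta\Pr[B].$$
Summing over at most $\ell^2/2$ pairs proves the claim. ∎

### A.3 Proof of Proposition 4

*The initial controller.* Let $E$ be the highest group used so far, including the current step, at a state where it was not allowed. Put $E=0$ if there is none. Tag a step at state $s$ with label $j$ by $(s,j,E)$ if the group of $j$ exceeds $E$. Otherwise give it the *blank* tag $(s,*,E)$.

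Tagging gives a controller with these properties:

- a node displaying a label of group $g$ lies over a state of $U$ where $g$ is allowed;
- a blank node plays only actions whose level is in a group $\le E$;
- the expected numbers of entries into the nodes displaying group $g$, into those among them with label $\ge j$, and into $\{E=g\}$ are at most $b_g$, $b_g(j)$ and $x_g$, respectively.

*The construction.* Process the groups $g=1,2,\dots$ in increasing order. For each group, apply the following two steps to every controller in the current mixture. When group $g$ is reached, the values $1,\dots,g-1$ of $E$ have already been removed.

**(a) Compress the labels.** If $g$ is ordinary, merge, over each state $s$, all nodes $(s,j,0)$ with $j$ in group $g$. Leave every other node in its own cell. Let $U_g$ be the set of merged cells. In the quotient, give the action $(s,j,0)$ at a cell of $U_g$ the cost $j$, and give all other actions cost zero. Cells outside $U_g$ have one action each, so $T(\alpha,K,\ell')$ applies with the set $U_g$. It replaces each merged cell by at most $K$ nodes and retains the other nodes. The new nodes are never merged again. If $g$ is kept or discarded, do nothing.

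**(b) Remove the value $E=g$.** Merge each node $(s,j,g)$ with $(s,j,0)$, and each node $(s,*,g)$ with $(s,*,0)$. Give the resulting cells the value $E=0$, even if the second node is absent. In the quotient, let $f$ choose a member with $E\ne g$ whenever there is one. The current controller deviates from $f$ only if it enters $\{E=g\}$. Replace it by the mixture $(\sigma_u)$ of Proposition 1.

Both steps preserve the occupancy in expectation. They also preserve, in expectation, the entry counts of all groups above $g$, because the relevant sets are unions of cells. Step (a) preserves the count for $\{E=g\}$ as well.

*Counting nodes.* At the end, a state carries at most one blank node, at most $q^2$ nodes of the kept group, and at most $K$ nodes for each of at most three ordinary groups. A state outside $U$ carries only the blank node.

*The bound when group $m$ is processed.* Consider the mixture just after step (a) for group $m$. An action of level $\ge j$ requires one of three things:

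- a label $\ge j$ of group $m$ is used;
- a node displaying a higher group is entered;
- a node with $E\ge m$ is entered.

The first has probability at most $\Gamma_j$. For ordinary $m$, this is the guarantee of $T(\alpha,K,\ell')$ at threshold $j-1$. Indeed, runs in $U_m$ number at most $b_m$ in expectation, and runs containing a label $\ge j$ number at most $b_m(j)$. The guarantee is linear in these counts, so it survives averaging over the current mixture. For kept $m$, use the entry count directly. For discarded $m$, no node displays such a label. At this stage, therefore,
$$\Pr[F_j]\le\Gamma_j+\sum_{g>m}b_g+\sum_{g\ge m}x_g .$$

*The effect of the remaining steps.* Step (a) for a group $g>m$ changes nothing before $U_g$ is entered. It adds at most $b_g$ to $\Pr[F_j]$.

For step (b) of a group $g\ge m$, fix a controller in the current mixture. Let $Q$ be its probability of $F_j$, and let $x$ be its probability of deviating from $f$. Couple this controller with $f$, and couple $f$ with $\sigma_u$. This gives
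$$\Pr\nolimits_{\sigma_u}[F_j]\le Q+x+x/u\le Q+2x/u .$$
We also have $\Pr_{\sigma_u}[F_j]\le\nu$, since $F_j$ requires reaching $U$. Use the second bound for $u\le e^{-3\ell}$ and the first for larger $u$. Then
$$\int_0^1\Pr\nolimits_{\sigma_u}[F_j]\,du\le Q+6\ell x+e^{-3\ell}\nu .$$
The mean of $x$ over the current mixture is at most $x_g$. There are at most $\ell$ groups, and summing the increases gives (4). ∎
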